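# Exact facet and lifting conditions for consecutive ones patching polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** The positive patching polytope $P^+(M)$ of a 0/1-matrix $M$ is the convex hull of the consecutive ones matrices that dominate $M$. Pfetsch, Rinaldi, and Ventura showed that two of the four Oswald–Reinelt families of inequalities define facets of $P^+(M)$ for certain special matrices. For all four families, we give necessary and sufficient conditions that can be checked in polynomial time. They apply to every $M$ that vanishes at the negative coefficients; for any other $M$ the inequality follows from the variable bounds. We also characterize when the trivial lifting of an arbitrary facet is a facet. The characterization contains a rank condition, which disappears if the added columns are zero in the original rows. Deciding whether trivial lifting preserves a facet is NP-complete, even for one added row or one added column.

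**Keywords** Consecutive ones property · Asteroidal triples · Polyhedral combinatorics · Lifting

**Mathematics Subject Classification** Primary 90C57; Secondary 90C10 · 52B12

## 1 Introduction

A 0/1-matrix is *C1P* if its columns can be ordered so that the ones of every row form an interval. It is *strictly C1P* if the given order does this. A *positive patching* of $M\in\{0,1\}^{m\times n}$ is a C1P matrix $X\ge M$. We write $\mathcal P^+(M)$ for the set of positive patchings and $P^+(M)$ for its convex hull. For $M=0$ this is the C1P polytope.

Tucker [10] characterized C1P matrices by asteroidal triples and by five types of forbidden minors $T^1_k,T^2_k,T^3_k,T^4,T^5$. Oswald and Reinelt [6, 7] obtained from this an integer programming formulation whose nontrivial inequalities have coefficient matrices $F^1_k,F^2_k,F^3,F^4$. They proved that these inequalities define facets of the C1P polytope, and that facets of this polytope are preserved by *trivial lifting*, that is, by adding rows and columns with zero coefficients. De Giovanni, Brentegani, and Festa [1] derived more general facets of the same polytope from asteroidal triples.

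Pfetsch, Rinaldi, and Ventura [9] observed that both facet results of Oswald and Reinelt can fail when $M\ne0$. Let $I$ and $J$ be the rows and columns of the inequality, and write

$$M=\begin{pmatrix}M_{IJ}&M_3\\ M_1&M_2\end{pmatrix}.\tag{1}$$

By [9, Theorem 3], $F^1_k$ with $k\ge2$ gives a facet of $P^+(M_{IJ})$ if $M_{IJ}\le T^1_k$ or $M_{IJ}=T^2_{k-1}$. So does $F^2_k$ if $M_{IJ}$ is dominated by $T^3_k$ with its last row cleared. By [9, Theorem 5], for $k\ge 2$ these facets lift to $P^+(M)$ if $M_3=0$ and $(M_1\,|\,M_2)$ is strictly C1P. The inequalities for $F^3$ and $F^4$ were each tested by computer on one matrix. Necessary and sufficient conditions for trivial lifting were left as an open question [9, Sect. 3.2].

### 1.1 Results

We replace these sufficient conditions by exact ones, with all four blocks of (1) allowed to vary.

- Theorem 1 treats the $0/\pm1$ inequalities that exclude a single partial 0/1 assignment and have their negative coefficients in three columns, at zeros of $M$. It determines which of them define facets. This covers $F^1_k$, $F^2_k$, and $F^3$, and Theorem 2 settles $F^4$.
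- Theorem 3 gives necessary and sufficient conditions for the trivial lifting of any facet. One of them is a rank condition, which is automatic if $M_3=0$. For a fixed inequality, they can be tested in $O(mn)$ time.
- Theorem 4 shows that the lifting question is NP-complete when the inequality is part of the input.

The idea of deriving general inequalities from asteroidal triples is due to [1]. For $M=0$, Theorem 1 overlaps with [1, 6], and its contribution is the exact dependence on $M$.

### 1.2 Outline of the paper

Section 2 fixes the notation and provides two lemmas. Section 3 contains the facet and lifting theorems, and Sect. 4 the hardness results. Section 5 concludes.

## 2 Basic definitions and results

Let $[k]=\{1,\dots,k\}$. We denote by $S_i$ and $X_i$ the sets of columns in which row $i$ of $M$ and of $X$, respectively, has a one. A cell $(i,j)$ is *free* if $M(i,j)=0$. The dimension of $P^+(M)$ is the number $n_0(M)$ of free cells [9, Proposition 1]. Hence the coefficients of a facet defining inequality on the free cells are unique up to scaling.

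An *order of $X$* is a linear order of the columns in which every $X_i$ is an interval, possibly empty. Its reverse is also an order of $X$. The *hull* of a set of columns is the smallest interval containing it.

Given a valid inequality $\langle A,X\rangle\le\alpha$, a *root* is a matrix in $\mathcal P^+(M)$ that attains equality. A *tight order* is an order of some root. A cell is *loose* if two roots differ in exactly this cell. We call a cell *positive*, *negative*, or *neutral* according to the sign of its coefficient in $A$.

**Lemma 1** *Let row $r$ of $A$ be zero and let $j\notin S_r$. If $j$ lies outside the hull of $S_r$ in some tight order, then $(r,j)$ is loose. Otherwise $X(r,j)=1$ for all roots.*

*Proof* In the first case, assume that $j$ precedes $S_r$. Row $r$ of a root with this order can be replaced by the set of all columns after $j$, with or without $j$. In the second case, use that $X_r$ contains the hull of $S_r$. □

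Let $A\in\{0,\pm1\}^{m\times n}$ have $p(A)$ positive cells and at least two negative cells. Its *clause inequality* is

$$\langle A,X\rangle\le p(A)-1.\tag{2}$$

A *defect* of $X$ is a positive cell where $X$ is 0 or a negative cell where $X$ is 1. Thus (2) requires a defect, and a root has exactly one.

If $M$ has a one in a negative cell, then (2) follows from $M\le X\le\mathbb 1$. We therefore always assume that **the negative cells of a clause inequality are free**. We put

$$U_i=S_i\cup\{j: A(i,j)=1\}.$$

The Oswald–Reinelt inequalities are the clause inequalities of the following matrices, where $k\ge1$. We pad them with zeros to the size of $M$. Other positions within $M$ are obtained by relabeling.

| Matrix | Row | Columns with $+1$ | Columns with $-1$ |
|---|---|---|---|
| $F^1_k$ | $i\le k$ | $i,\ i+1$ | $k+2$ |
| | $k+1$ | $k+1,\ k+2$ | $1$ |
| | $k+2$ | $1,\ k+2$ | $k+1$ |
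| $F^2_k$ | $i\le k$ | $i,\ i+1$ | $k+2,\ k+3$ |
| | $k+1$ | $k+1,\ k+2$ | $1,\ k+3$ |
| | $k+2$ | $k+1,\ k+3$ | $1,\ k+2$ |
| $F^3$ | $i\le3$ | $2i-1,\ 2i$ | $\{1,3,5\}\setminus\{2i-1\}$ |
| | $4$ | $2,4,6$ | $1,3,5$ |
| $F^4$ | $1$ | $1,2$ | $4,5$ |
| | $2$ | $1,4$ | $5$ |
| | $3$ | $3,4$ | $1,5$ |
| | $4$ | $1,4,5$ | $2,3$ |

**Lemma 2** *Let (2) be valid for $P^+(M)$.*

(1) *If it defines a facet, then every free cell takes both values among the roots.*

(2) *It defines a facet if every free non-neutral cell is the defect of a root and every free neutral cell is loose.*

*Proof* Part (1) follows from the uniqueness of the coefficients, since $A$ is nonzero on at least two free cells.

For Part (2), let $B$ be supported on the free cells, with $\langle B,X\rangle$ constant on the roots. Then $B$ vanishes on the loose cells. Let $A^+$ be the positive part of $A$. A root with defect $d$ satisfies $\langle B,X\rangle=\langle B,A^+\rangle-A(d)B(d)$. So $A(d)B(d)$ does not depend on $d$, and $B$ is a multiple of $A$ on the free cells. □

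We construct roots as follows. Fix an order and a free non-neutral cell $d$. Let each $X_i$ be the hull of $U_i$, except that we use $U_i\setminus\{j\}$ if $d=(i,j)$ is positive. The order *realizes* $d$ if $X$ is zero in all negative cells other than $d$. In this case validity of (2) forces $X$ to be a root with defect $d$. Moreover, if an interval of a root can be extended step by step over neutral cells, then these cells are loose.

## 3 Polyhedral properties of the patching polytope

### 3.1 Inequalities with three negative columns

Suppose that the negative cells of $A$ lie in a set $\Theta$ of three columns, the *terminals*, and let $N=[n]\setminus\Theta$. For $t\in\Theta$ put $I_t=\{i:A(i,t)=-1\}$. Let $G_t$ be the bipartite graph on the rows $I_t$ and the columns $[n]\setminus\{t\}$ whose edges are the cells $(i,j)$ with $j\in U_i$. A *$t$-path* is a path in $G_t$ between the other two terminals.

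A column $j\in N$ is *exposed* if, for some terminal $a$, one of the following holds:

- $j$ is isolated in $G_a$;
- the only edge at $j$ in $G_a$ is a free cell $(i,j)$, and for some terminal $b\neq a$ every $b$-path, followed from $a$, passes from $j$ directly to $i$.

**Theorem 1** *Let the negative cells of a clause inequality be free and lie in the three columns $\Theta$. The inequality is valid for $P^+(M)$ if and only if there is a $t$-path for every $t\in\Theta$. In this case it defines a facet if and only if:*

(A) *for every $t\in\Theta$, each row of $I_t$ lies on every $t$-path;*

(B) *each free positive cell is, for some $t\in\Theta$, an edge of every $t$-path;*

(C) *each set $S_r$ that contains $\Theta$ contains all non-exposed columns of $N$.*

*Proof* Throughout, $a,b,c$ denote the terminals in some order.

*Validity.* Let $X\in\mathcal P^+(M)$, with $a<b<c$ in an order of $X$. Say that a defect *lies on* a path of $G_t$ if it is an edge of the path or equals $(i,t)$ for a row $i$ of the path. Intersecting intervals that avoid $t$ are on the same side of $t$. Therefore:

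$(*)$ Along a path of $G_t$ on which no defect lies, all columns and all intervals $X_i$ are on the same side of $t$.

In particular, a defect lies on every $b$-path. This proves validity if all three kinds of paths exist.

Conversely, suppose that there is no $b$-path. Let $L$ consist of the columns of $N$ in the component of $a$ in $G_b$, and take the order

$$a,\ L,\ b,\ N\setminus L,\ c.\tag{3}$$

For $i\in I_b$, the set $U_i$ lies on one side of $b$. For $i\in I_a$, its hull avoids $a$, because $a$ is at an end, and the same holds for $c$. So the hulls of the sets $U_i$ form a patching without defects.

*Necessity.* By Lemma 2, each free non-neutral cell is the only defect of some root. It then lies on every $b$-path, where $b$ is the middle terminal in an order of this root. This gives (A) and (B).

Now let $\Theta\subseteq S_r$ and $j\notin S_r$. By Lemma 2, some root has $X(r,j)=0$, so we may assume $j<a<b<c$ in its order. Its defect $d$ lies on every $b$-path, and hence is not a negative cell in column $a$.

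Take an $a$-path, and delete $d$ from it if $d$ is one of its edges. Every node remains joined to $b$ or $c$. By (A) and $(*)$, all intervals $X_i$ with $i\in I_a$ lie to the right of $a$. Thus any edge $(i,j)$ of $G_a$ has $X(i,j)=0$ and must equal $d$.

If there is no such edge, $j$ is exposed. Otherwise, by $(*)$, the part of any $b$-path between $d$ and $c$ lies to the right of $b$ and cannot contain $j$. The path therefore reaches $j$ before $i$, and $j$ is again exposed. This proves (C).

*Sufficiency.* We verify the hypotheses of Lemma 2(2). Let $d$ be a free non-neutral cell. If $d=(i,b)$ is negative, delete the node $i$ from $G_b$. If $d$ is positive, choose $b$ by (B) and delete the edge $d$ from $G_b$. In both cases $a$ is separated from $c$. With $L$ defined in the remaining graph, the order (3) realizes $d$.

For the neutral cells we need one more family of orders. By (A), the terminal $c$ has only one neighbor $i^*$ in $G_b$, since a second neighbor would allow a $b$-path to be cut short. Hence

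$$a,\ N,\ b,\ c\tag{4}$$

realizes $(i^*,b)$, for every naming of the terminals and every order of $N$.

Let $(i,j)$ be a free neutral cell, and suppose first that $\Theta\not\subseteq U_i$. If $j\in\Theta$, use (4) with $a=j$. Otherwise use (4) with $a\in\Theta\setminus U_i$ and with $j$ first in $N$. In both cases $j$ precedes $U_i$.

If row $i$ has no negative cell, its hull can be extended to $j$ over neutral cells. If it has one, then $|U_i|\ge2$ by (A), so the hull begins at or before $b$. Its extension to $j$ then uses only columns of $N\cup\{j\}$, and these cells are again neutral. So $(i,j)$ is loose.

Finally, suppose that $\Theta\subseteq U_i$. Then row $i$ has no negative cell, and (B) gives $U_i=S_i$. By (C), $j$ is exposed.

- If $j$ is isolated in $G_a$, move it to the front of (4).
- Otherwise, take $a$, $b$, and the edge $d$ from the definition. In the order (3) that realizes $d$ we have $j\in L$. Move $j$ to the front of this order.

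In either case no row of $I_a$ has to cover $j$, and $j$ stays to the left of $b$. The new order thus realizes the same defect. Row $i$ can be extended to $j$, so $(i,j)$ is loose. □

All conditions of Theorem 1 reduce to connectivity tests and can be checked in polynomial time. For the first three Oswald–Reinelt families they take the following form.

**Corollary 1** *Let $M$ be any 0/1-matrix that vanishes at the negative cells of the inequality in question, and let $k\ge1$.*

(1) *$F^1_k$ gives a facet of $P^+(M)$ if and only if:*

- *$U_h\cap U_i=\emptyset$ for $h,i\in[k]$ with $|h-i|\ge2$;*
- *$1\notin U_i$ for $1<i\le k$, and $k+1\notin U_i$ for $i<k$;*
- *for each $i<k$, we have $U_i\cap U_{i+1}=\{i+1\}$ or $i+1\in S_i\cap S_{i+1}$;*
- *each $S_r\supseteq\{1,k+1,k+2\}$ contains $(U_1\cup\dots\cup U_k)\cap U_{k+1}\cap U_{k+2}$.*

(2) *$F^2_k$ gives a facet if and only if:*

- *$U_h\cap U_i=\emptyset$ for all rows $h,i\in[k+2]$ without a common positive column;*
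- *$1\notin U_i$ for $1<i\le k$;*
- *for each $i<k$, we have $U_i\cap U_{i+1}=\{i+1\}$ or $i+1\in S_i\cap S_{i+1}$;*
- *for each $i\in\{k,k+1,k+2\}$, we have $k+1\in S_i$, or $U_i\cap U_h=\{k+1\}$ for another $h$ in this set;*
- *each $S_r\supseteq\{1,k+2,k+3\}$ contains all columns lying in at least two of $U_k,U_{k+1},U_{k+2}$.*

(3) *$F^3$ gives a facet if and only if:*

- *$U_1,U_2,U_3$ are pairwise disjoint;*
- *for each $i\le3$, we have $U_i\cap U_4=\{2i\}$ or $2i\in S_i\cap S_4$;*
- *each $S_r\supseteq\{1,3,5\}$ contains $S_4$.*

*Proof* In each case the positive cells contain a $t$-path through all rows $i_1,\dots,i_s$ of $I_t$, in this order. Condition (A) says that this path has no shortcut. Equivalently, nonconsecutive sets $U_{i_h}$ are disjoint, and the two ends lie only in $U_{i_1}$ and $U_{i_s}$, respectively. All $t$-paths are then obtained by choosing one column in each $U_{i_h}\cap U_{i_{h+1}}$. This translates (A) and (B) into all conditions but the last one in each list.

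For $F^1_k$ and $F^2_k$, every positive cell in a row of $I_a$ is an edge of the given $a$-path. The second kind of exposure is thus impossible, and the non-exposed columns are those that are isolated in none of the three graphs. Under (A) these are the stated sets.

For $F^3$, a column of $N\setminus U_4$ lies in at most one of $U_1,U_2,U_3$ and is isolated in some $G_t$. A column $2i\notin S_4$ is exposed with $a=2i-1$, by (B). A column of $S_4$ has a non-free edge in each graph and is not exposed. □

**Remark 1** Corollary 1 contains Theorems 3 and 5 of [9]. Under their hypotheses, $U_i$ is the set of positive columns of row $i$, except for the last two rows when $M_{IJ}=T^2_{k-1}$. Moreover, a strictly C1P row that contains the terminals contains all of $J$. Theorem 1 also explains the counterexample to lifting in [9, Remark 6]. The row added there contains the terminals $1,3,4$ and misses the non-exposed column $2$.

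**Remark 2** Label the rows of $T^2_2$ as $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{2,3,4,5\}$, $\{1,2,3,5\}$, so that the negative cells of $F^1_3$ are free. By Corollary 1, the facet survives when entry $(4,4)$ is set to zero. With this labeling, that disagrees with the first example of [9, Remark 3]. It can be confirmed directly: the order $5,2,3,1,4$ realizes $(4,4)$, which raises the dimension of the face by one.

### 3.2 The fourth family

The matrix $F^4$ has negative entries in five columns and needs a separate argument. It is invariant under simultaneously exchanging rows $1,3$, columns $1,4$, and columns $2,3$. We call this symmetry the *mirror*.

**Theorem 2** *Let $M$ vanish at the negative cells of $F^4$. Then $F^4$ gives a facet of $P^+(M)$ if and only if the following conditions and their mirror images hold:*

(A) *$U_1\cap U_3=\emptyset$ and $2\notin S_2$.*

(B) *$1\in S_2$ or $U_1\cap U_2=\{1\}$.*

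(C) *Every $S_r\supseteq\{2,5\}$ satisfies:*

- (i) *if $S_r$ meets $\{3,4\}$, then $S_4\cap U_1\subseteq S_r$;*
- (ii) *if $S_r$ meets $U_3$ and $1\in S_4$, then $1\in S_r$;*
- (iii) *if $3\in S_r$, then $S_4\cap U_2\subseteq S_r$.*

*Proof* Let $N=[n]\setminus[5]$. Here $\prec$ denotes an order of the patching under consideration, reversed if necessary. We use the *overlap rule*: for intervals $T,T'$, every element of $T\cap T'$ lies between any element of $T\setminus T'$ and any element of $T'\setminus T$.

If rows $1,3,4$ have no defect, the rule gives $2\prec1\prec5\prec4\prec3$. Row 2 then has a defect, so the inequality is valid.

*Necessity.* We apply Lemma 2(1). A root with its defect in row 2 has the order just found, with $X_1$ to the left of 5 and $X_3$ to the right. The defect $(2,5)$ thus gives $U_1\cap U_3=\emptyset$. For the defect $(2,1)$, the interval $X_2$ is also to the right of 5, which gives (B). For the defect $(1,5)$, the rule for $X_1,X_4$ puts 5 between 2 and 4. Hence $2\notin X_2$, and (A) holds.

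For (i) and (ii), let $j\in S_4\cap U_1$, so that $j=1$ or $j\in N$. We claim that in every tight order either $j$ lies between 2 and 5, or else $3\prec4\prec j$, the column $j$ precedes 2 or 5, and all of $U_3$ precedes 1. A violation of (i) or (ii) would then fix a free cell to 1 in all roots.

Unless the defect is one of $(1,j)$, $(1,2)$, $(1,5)$, $(4,2)$, $(4,5)$, the rule for $X_1,X_4$ puts $j$ between 2 and 5. Consider these five cases, noting that the first occurs only for $j=1$. The rule for $X_3,X_4$ gives $3\prec4\prec1$, so $U_3\subseteq X_3$ precedes 1. Also $4\prec j$, since either $j=1$ or $X_1$ contains $1,j$ and avoids 4.

- For the defects $(1,5)$ and $(4,5)$, the rule for $X_1,X_4$ gives $4\prec j\prec2$.
- For the other three, the rule for $X_3,X_4$ gives $4\prec5$. Then $X_2$ gives $1\prec5$, and $X_1$ gives $j\prec5$ if $j\ne1$.

This proves the claim.

In (iii), the columns 1 and 4 are covered by (i) and its mirror image. So let $j\in N\cap S_2\cap S_4$. If the defect is in row 2 or is $(4,5)$, then $2\prec1\prec4\prec3$, and $j\in X_4$ lies between 2 and 3. Otherwise, up to the mirror, the defect is in row 1 or is $(4,1)$ or $(4,2)$. Then $3\prec4\prec5$, and the intervals $X_4$ and $X_2$ give $3\prec j\prec5$. So $j$ always lies in the hull of $\{2,3,5\}$, and (iii) follows.

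*Sufficiency.* By (A), for $i\le4$ the set $U_i\cap[5]$ consists of the positive columns of row $i$. Using (A) and (B), the following orders realize the listed cells whenever these are free. Each block may be ordered arbitrarily, and the mirror supplies the remaining defects.

| | Order | Defects |
|---|---|---|
| $\pi_1$ | $2,3,N,4,1,5$ | $(1,1),\ (1,4)$ |
| $\pi_2$ | $3,4,N,1,5,2$ | $(1,2),\ (1,5)$ |
| $\pi_3$ | $3,4,N,1,2,5$ | $(4,2),\ (4,5)$ |
| $\pi_4$ | $1,2,3,N,4,5$ | $(4,1)$ |
| $\pi_5$ | $2,1,N\cap U_1,5,N\setminus U_1,4,3$ | $(2,1),\ (2,5)$ |

From now on, $\pi_1,\pi_3,\pi_5$ are used with their negative defects. Put $j\in N$ first in $N$. Extending rows to the left in $\pi_1$ shows that $(2,2)$, $(2,3)$, $(3,2)$, $(2,j)$, and $(4,j)$ are loose whenever they are free. The order $\pi_3$ does the same for $(1,j)$. With the mirror, this covers rows 1 to 4.

Let $r>4$ and $j\notin S_r$. Call a set a *side* of $j$ if it is the set of all predecessors, or of all successors, of $j$ in a tight order. By Lemma 1 we need a side disjoint from $S_r$.

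The columns $2,3,5$ have an empty side. Column 1 has the sides $\{5\}$ and $\{2\}$, by $\pi_1$ and $\pi_5$. It has the side $U_3$, obtained from $\pi_3$ by moving $N\setminus U_3$ directly after 1. It has an empty side if $1\notin S_4$, by $\pi_4$. By (ii), one of these sides avoids $S_r$. Column 4 is symmetric.

Let $j\in N$. It can be moved to the front of $\pi_1$ if $j\notin S_4$, and to the end if $j\notin U_1\cup U_2\cup U_3$. In the remaining case we may assume $j\notin U_3$, by (A) and the mirror. Placing $j$ directly before 5 in $\pi_1$, directly after 2 in $\pi_5$, or directly after 4 in $\pi_3$ gives the sides $\{5\}$, $\{2\}$, and $\{3,4\}$. If $j\in U_1$, one of them avoids $S_r$ by (i). Otherwise $j\in U_2$, the mirror gives the further side $\{3\}$, and (iii) applies.

Lemma 2(2) completes the proof. □

### 3.3 Trivial lifting

We now allow real coefficients. Let $\langle A_{IJ},Y\rangle\le\alpha$ define a facet of $P^+(M_{IJ})$, and let $A$ vanish outside $I\times J$. The lifted inequality is valid, since minors of C1P matrices are C1P.

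Put $q=|J|$. A *layout* consists of a bijection $g:J\to[q]$ and closed real intervals $Q_i$, $i\in I$, with endpoints in $\{\frac12,\frac32,\dots,q+\frac12\}$. Single points are allowed. We require two properties:

- The incidence matrix $Y$ of the relation $g(j)\in Q_i$ is a root for $M_{IJ}$.
- For every $j\notin J$, the following *range* is nonempty:

$$R_j=[\tfrac12,q+\tfrac12]\cap\bigcap_{i\in I:\,M(i,j)=1}Q_i .$$

For $j\in J$ put $R_j=\{g(j)\}$. A free cell $(i,j)$ of $M_3$ is *rigid* if there is no layout in which $R_j$ contains an endpoint of $Q_i$. Let $\rho$ be the number of rigid cells. The *pattern* of a layout lists the entries of $Y$ on the free cells of $M_{IJ}$, followed by the truth value of $R_j\subseteq Q_i$ for each rigid cell $(i,j)$.

**Theorem 3** *The trivial lifting of a facet defining inequality of $P^+(M_{IJ})$ defines a facet of $P^+(M)$ if and only if:*

(A) *for all $r\notin I$ and $j\notin S_r$, some layout satisfies $\min R_j\le\max R_s$ for all $s\in S_r$;*

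(B) *the affine hull of the patterns has dimension $n_0(M_{IJ})+\rho-1$.*

*Proof* Given a layout, choose for each $j\notin J$ a position $g(j)\in R_j\cap(\mathbb Z+\frac12)$. Order all columns by position, breaking ties arbitrarily. Put $X_i=\{j:g(j)\in Q_i\}$ for $i\in I$, and fill the other rows with ones. The result is a root that agrees with the pattern.

Conversely, take a root $X$ with an order. Number the columns of $J$ in this order. For $j\notin J$, let $g(j)$ be $\frac12$ plus the number of its predecessors in $J$. For $i\in I$ define $Q_i$ as follows:

- If $X_i\cap J$ is nonempty and occupies the positions $\ell,\dots,h$, put $Q_i=[\ell-\frac12,h+\frac12]$.
- Otherwise all columns of $X_i$ have the same position. Let $Q_i$ be this point, or $\{\frac12\}$ if $X_i$ is empty.

Then $X(i,j)=1$ implies $g(j)\in Q_i$, and $X(i,j)=0$ implies that $g(j)$ is not interior to $Q_i$. So we have a layout with $g(j)\in R_j$ for all $j$. For a rigid cell, $R_j$ is either interior to $Q_i$ or disjoint from it. Hence $X$ agrees with the pattern.

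A free non-rigid cell $(i,j)$ of $M_3$ is loose. Indeed, in a suitable layout we can place $j$ at an endpoint of $Q_i$, outermost among the columns with that position. It can then be deleted from $X_i$.

Next let $r\notin I$ and $j\notin S_r$. If a layout as in (A) exists, place $j$ at $\min R_j$, first among ties, and place each $s\in S_r$ at $\max R_s$. Then $(r,j)$ is loose by Lemma 1. Conversely, a tight order in which $j$ precedes $S_r$ yields such a layout. So if there is none, $(r,j)$ equals 1 in all roots.

Let $\sigma$ be the number of cells for which (A) fails, and let $\delta$ be the dimension of the affine hull of the patterns. If there is no layout, the face is empty and (B) fails. Otherwise, projecting along the loose cells just found shows that the face has codimension

$$\sigma+\bigl(n_0(M_{IJ})+\rho-\delta\bigr).$$

The second term is at least 1, because the patterns satisfy the equation of the original facet. The codimension is therefore 1 exactly when (A) and (B) hold. □

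**Corollary 2** *In the setting of Theorem 3:*

(1) *If $M_3=0$, the lifted inequality defines a facet if and only if, for all $r\notin I$ and $j\in J\setminus S_r$, some tight order of $J$ for the original inequality has $j$ outside the hull of $S_r\cap J$.*

(2) *For a fixed inequality and arbitrary $M$, the lifting question can be decided in $O(mn)$ time.*

*Proof* If $M_3=0$, the range of every added column is $[\frac12,q+\frac12]$. So $\rho=0$, the patterns are the roots for $M_{IJ}$, and (B) holds. Condition (A) reduces to the stated one.

For Part (2), the number of candidate layouts is constant. The ranges and (A) can be evaluated in $O(mn)$ time. Condition (B) concerns a constant number of 0/1-vectors of length $O(n)$. □

Part (1) contains the lifting theorem of [6] and Theorem 4 of [9]. In both, each set $S_r\cap J$ is its own hull in every order.

## 4 Complexity

**Theorem 4** (1) *Given $M$ and an inequality that is promised to define a facet of $P^+(M_{IJ})$, it is NP-complete to decide whether its trivial lifting defines a facet of $P^+(M)$. This holds even if only one row is added, and even if only one column is added.*

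(2) *It is $D^p$-complete to decide whether a given inequality defines a facet of $P^+(M)$.*

*Both statements hold for clause inequalities with coefficients in $\{0,-1\}$.*

Here $D^p$ is the class of intersections of a language in NP with a language in coNP. We encode 2-colorings by the two sides of a pivot column. This device goes back to Opatrný's reduction for the betweenness problem [5]; see [2] for related ordering problems.

### 4.1 Facets from hypergraphs

Let $H$ be a hypergraph whose edges have at least two vertices. A 2-coloring is *proper* if no edge is monochromatic. It is a *witness* for an edge $E$ if $E$ is the only monochromatic edge.

The matrix $M_H$ has a pivot column $t$, a column for each vertex, and a column $x^E$, called a *copy*, for each incidence $x\in E$. Arrange the copies of each edge in a directed cycle, and let $y^+$ be the successor of the copy $y$. Each copy $y=x^E$ has two rows:

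- a *tie row*, where $M_H$ has ones in $x,y$ and $A$ has $-1$ in $t$;
- an *arc row*, where $M_H$ has ones in $t,y$ and $A$ has $-1$ in $y^+$.

All other entries are zero, and we consider $\langle A,X\rangle\le-1$.

Let $Z$ be a set of vertices. The matrix $M^{\rm row}_H$ has one more row, with ones in $Z$. The matrix $M^{\rm col}_H$ has one more column $z$, with ones in the tie rows of all copies of vertices in $Z$.

**Lemma 3** *The inequality is valid for $P^+(M_H)$ if and only if $H$ has no proper 2-coloring. In this case:*

(1) *It defines a facet for $M_H$ if and only if every edge has a witness.*

(2) *It defines a facet for $M_H^{\rm col}$ if and only if every edge has a witness that is constant on $Z$.*

(3) *If every edge has a witness, it defines a facet for $M_H^{\rm row}$ if and only if some edge has a witness that is constant on $Z$.*

*Proof* Given a patching and its order, color the vertices by their side of $t$. Every monochromatic edge $E$ has a defect in its rows. Indeed, if its tie rows have none, all its copies lie on one side. For the copy $y$ farthest from $t$, the successor $y^+$ then lies between $t$ and $y$.

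Conversely, take a coloring, and put each vertex and its copies on the side given by its color. A cycle with copies on both sides splits into directed paths, each on one side. Order each path away from $t$. If rows are taken as hulls, the arc rows of this cycle have no defect, regardless of where the other columns are inserted. A proper coloring thus gives a patching without defects. This proves the statement on validity.

Suppose that the inequality defines a facet. By Lemma 2, some root has its defect in an arc row of $E$, and its coloring is a witness for $E$. For $M_H^{\rm col}$, the tie rows force all of $Z$ to the side of $z$. This proves necessity in (1) and (2).

For sufficiency, start with a witness for $E$ and place the columns as above. In case (2), put $z$ on the side of $Z$. For each copy $y$ of $E$ we obtain two roots.

(a) Move $y$ to the other side, and order the cycle of $E$ as above. The only defect is in the tie row of $y$. Place the ones of this row as close to $t$ as possible, so that its hull consists of these ones and $t$. All its free neutral cells are then loose.

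(b) Keep the copies of $E$ on one side, nearest to $t$, in cyclic order from $y^+$ to $y$. The only defect is in the arc row of $y$. All free neutral cells of this row outside the copies of $E$ are loose.

It remains to treat the arc row of $y$ at a copy $y'\ne y,y^+$ of $E$. Use construction (a) for $y'$, with $y'$ adjacent to $t$. The hull of the arc row of $y$ ends at $t$ and can be extended to $y'$. Lemma 2 now gives (1) and (2).

For (3), apply Corollary 2(1). A vertex can be put at an end in any of these orders, and a copy can be put at an end in its construction (a). So only the column $t$ matters. It lies outside the hull of $Z$ in some tight order exactly when some witness is constant on $Z$. □

### 4.2 Proof of Theorem 4

A valid inequality with a nonzero free coefficient defines a facet exactly when it has $n_0(M)$ affinely independent roots. Validity is in coNP. This gives membership in NP and in $D^p$, respectively.

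Let $\Phi$ be a CNF formula without empty clauses. The vertices of $H(\Phi)$ are the two literals of each variable occurring in $\Phi$, and a further vertex $f$. Its edges are $\{x,\bar x\}$ for each variable $x$ and $D\cup\{f\}$ for each clause $D$.

Read the color of $f$ as "false". Proper colorings correspond to satisfying assignments. Witnesses for $D\cup\{f\}$ correspond to assignments that violate only $D$. In such a witness, recoloring one literal of $D$ as "true" gives a witness for the edge of its variable.

By Lemma 3, we obtain a facet exactly when $\Phi$ is minimally unsatisfiable. Recognizing such formulas is $D^p$-complete, by Papadimitriou and Wolfe [8]. This proves Part (2).

For Part (1), we reduce from hypergraph 2-colorability, which is NP-complete [4]. Write an instance as a formula $\varphi=C_1\wedge\dots\wedge C_h$, with one all-positive and one all-negative clause for each edge, and list every clause twice. The satisfying assignments of $\varphi$ are closed under complementation.

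With new variables $w_i,u_i,y_{i\ell}$ for $i\in[h]$ and $\ell\in C_i$, let $\Phi$ have the clauses

$$D_0=\bigvee_i w_i,\qquad D^1_i=\bar w_i\vee u_i,\qquad D^2_i=\bar u_i\vee\bigvee_{\ell\in C_i}y_{i\ell},$$

$$D^3_{i\ell}=\bar y_{i\ell}\vee\ell,\qquad D^4_{i\ell}=\bar w_i\vee\bar y_{i\ell}\vee\bar\ell .$$

A true $w_i$ forces $u_i$, then some $y_{i\ell}$, and then both $\ell$ and $\bar\ell$. So $\Phi$ is unsatisfiable. Each clause can be violated alone, as follows.

| Clause | True new variables | Further requirement |
|---|---|---|
| $D_0$ | none | |
| $D^1_i$ | $w_i$ | |
| $D^2_i$ | $w_i,u_i$ | |
| $D^3_{i\ell}$ | $w_i,u_i,y_{i\ell}$ | $\ell$ false |
| $D^4_{i\ell}$ | $w_i,u_i,y_{i\ell}$ | $\ell$ true |

Thus $H=H(\Phi)$ always gives a facet of $P^+(M_H)$, and the promise holds.

*One row.* Let $Z=\{f\}\cup\{w_i,\bar u_i:i\in[h]\}$. A witness that is constant on $Z$ must be a witness for $D_0\cup\{f\}$ in which all $u_i$ are true. By the clauses $D^2$ and $D^3$, it satisfies $\varphi$.

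Conversely, a satisfying assignment of $\varphi$ gives such a witness: set all $w_i$ false, all $u_i$ true, and $y_{i\ell}=\ell$. By Lemma 3(3), the lifting is a facet exactly when $\varphi$ is satisfiable.

*One column.* Let $Z=\{u_1,\dots,u_h\}$. A witness for $D^2_1\cup\{f\}$ that is constant on $Z$ makes all $u_i$ true, and so satisfies $C_2,\dots,C_h$. Since every clause is listed twice, it satisfies $\varphi$.

Conversely, let $\varphi$ be satisfiable. The first two assignments of the table are constant on $Z$. For the other three, choose a satisfying assignment of $\varphi$, complemented if necessary to give $\ell$ the required value. For all $i'\ne i$, set $u_{i'}$ true and $y_{i'\ell'}=\ell'$ for $\ell'\in C_{i'}$. Each clause edge now has a witness that is constant on $Z$.

Every variable occurs in a literal outside $Z$, so recoloring gives such witnesses for the variable edges as well. By Lemma 3(2), the lifting is a facet exactly when $\varphi$ is satisfiable. □

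## 5 Conclusions

We determined when each Oswald–Reinelt inequality that is not implied by the bounds defines a facet of a patching polytope. The conditions take the whole matrix into account and can be tested in polynomial time.

For arbitrary facets, Theorem 3 answers the lifting question of [9], with a test that is linear for each fixed inequality. By Theorem 4, no criterion covering all inequalities can be tested in polynomial time unless $\mathrm P=\mathrm{NP}$. Nor can the failure of lifting always have short certificates unless $\mathrm{NP}=\mathrm{coNP}$, in analogy with the obstruction of Karp and Papadimitriou [3] for complete linear descriptions.
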